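# The Optimal Round Complexity of Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), several models compete for clients of unequal capacity and for a limited server budget. Zhang et al. (2025) proved an $O(1/T)$ convergence bound for strongly convex MMFL under arbitrary client sampling. That bound assumes bounded gradients, grows with data heterogeneity, and stays sublinear even for exact gradients. We give an accelerated algorithm with stale updates whose guarantee, again under arbitrary sampling, has none of these drawbacks. We then derive explicit sampling probabilities and prove that the resulting number of rounds is optimal up to a universal constant, with no logarithmic gap. The lower bound covers all randomized algorithms with adaptive assignments and local steps, provided no client carries more than two thirds of a model's condition number. As a corollary, we determine the oracle complexity of regularized convex finite sums for every list of component smoothness constants, with no such proviso.

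## 1 Introduction

A federated system often trains several unrelated models on the same devices. Each device can perform only a few training tasks per round, and the server can receive only so many updates. Zhang et al. [1] formalized these constraints and bounded the error of importance-weighted federated averaging under arbitrary sampling probabilities. They then chose the probabilities to reduce individual terms of that bound.

This leaves a basic question open: **how many rounds does an MMFL system need when both the algorithm and the assignment of clients are chosen optimally?** We answer it for smooth, strongly convex objectives.

### 1.1 Research Challenges

**Clients work on different time scales.** Some clients should be contacted in almost every round, and others only a few times in the whole run. A common snapshot, as in accelerated SVRG, forces one refresh rate on all of them.

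**Stale updates are noisy.** A stored stochastic gradient is reused many times. Acceleration must not amplify its error.

**Models are coupled.** A server can move capacity between models in response to what it observes. A lower bound must cover all such policies.

### 1.2 Our Contributions

1. We prove a **convergence theorem for arbitrary adaptive sampling** (Theorem 1) for a new algorithm, MMFL-ASX (accelerated stale extrapolation). The bound is an accelerated exponential term plus a term due only to gradient noise.
2. We give **explicit assignment probabilities** that reach all target accuracies within $400\,\mathcal T$ rounds, where $\mathcal T$ is the closed-form quantity (5) (Theorem 2).
3. We prove that **every algorithm needs $\mathcal T/1100$ rounds** when no client dominates a model (Theorem 3).
4. We obtain the **optimal complexity of finite sums with nonuniform smoothness** (Corollary 4). This improves the upper bound of Jin, Sidford and Tian [7] and supplies a matching lower bound.

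All proofs are in the Supplementary Material (Section 8).

## 2 Related Work

**Multi-Model Federated Learning.** Bhuyan et al. [2] analyzed random and round-robin assignment. Zhang et al. [1] introduced the heterogeneous processor model used here, building on variance-minimizing sampling for one model [3]. Stale updates serve as control variates in [1, 4] and in the recent FedSteer [5]. We know of no earlier minimax result for MMFL.

**Accelerated Single-Model Methods.** The strongest earlier rates come from finite-sum optimization, and Section 6 compares them with ours. Katyusha [6] parallelizes well but uses a common snapshot. Jin et al. [7] obtain a serial rate involving the sum of the square roots of the smoothness constants. Hannah et al. [8] gain a logarithmic factor when the components outnumber the condition number. Noisy components are treated in [9, 10, 11].

Our server runs the accelerated stochastic recursion of [13]. Absorbing sampling variance through weight placed on an anchor point is Katyusha's idea, and separate points for separate components appear in [9, 12]. Our new ingredient is a query rule that keeps all the clients' potentials centered at one common iterate. Clients can then refresh at unrelated times, and the function gap of the last iterate stays controlled. The step sizes follow [14], and the refresh calendar adapts pinwheel scheduling [15].

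**Lower Bounds.** We start from Nesterov's quadratic chain [16], split between machines as in [17]. Pairing components and hiding links by random rotations and flat regions are due to Woodworth and Srebro [18], who treat equal smoothness constants. The lower bound in [8] is for oblivious linear iterative methods. Recent lower bounds concern nonconvex and Polyak–Łojasiewicz sums [19], capped participation under Hessian similarity [20], and unequal variances in nonconvex problems [21].

## 3 System Model

### 3.1 Problem Formulation

We use the notation of [1]. There are $N$ clients and $S$ models. The clients holding data for model $s$ form the set $\mathcal N_s$, and the models available to client $i$ form $\mathcal S_i$. Model $s$ has objective
$$F_s(w)=\sum_{i\in\mathcal N_s}d_{i,s}f_{i,s}(w),\qquad d_{i,s}>0,\quad \sum_{i\in\mathcal N_s}d_{i,s}=1,$$
with minimizer $w_s^*$ and minimum $F_s^*$.

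A *task* consists of at most $K$ stochastic gradient queries to one $f_{i,s}$. Client $i$ has $B_i$ processors, each performing at most one task per round. The expected total number of tasks per round is at most $m$. The numbers $K,B_i,m$ are positive integers.

**Assumption 1 (Smoothness and strong convexity).** Each $f_{i,s}$ is $\mu_s$-strongly convex and $L_{i,s}$-smooth, with $L_{i,s}>\mu_s>0$.

**Assumption 2 (Bounded variance).** Each query uses a fresh sample and returns an unbiased estimate of $\nabla f_{i,s}$ with variance at most $\sigma_{i,s}^2$.

**Assumption 3 (Initial gap).** $F_s(w_s^0)-F_s^*\le\Delta_s$.

All these parameters are known to the server. Define
$$\kappa_{i,s}=d_{i,s}\Big(\frac{L_{i,s}}{\mu_s}-1\Big),\qquad \kappa_s=\sum_{i\in\mathcal N_s}\kappa_{i,s},\qquad r(x)=\frac1{\ln(1+x^{-1/2})}.$$
The function $r$ behaves like $\sqrt x$ for large $x$ and like $2/\ln(1/x)$ for small $x$.

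### 3.2 MMFL Training Procedure

In iteration $\tau$, processor $(i,b)$ is assigned model $s$ with probability $p^\tau_{s|(i,b)}$, independently of the other processors given the past. The probabilities may depend on the past in any way, for example through local losses. They satisfy $\sum_s p^\tau_{s|(i,b)}\le1$ and $\sum_{i,b,s}p^\tau_{s|(i,b)}\le m$.

**Assumption 4 (Participation floor).** There are known constants $q_{i,s}>0$ such that $q_{i,s}^\tau:=\sum_b p^\tau_{s|(i,b)}\ge q_{i,s}$ for all $\tau$, $s$ and $i\in\mathcal N_s$.

Let $H_{i,s}$ be the least element of $\{1,2,4,\dots\}$ with $H_{i,s}\ge2/q_{i,s}$, and set
$$R_s=\max\Big\{r(\kappa_s),\ \max_iH_{i,s}\,r(\kappa_{i,s})\Big\}\le\max\Big\{r(\kappa_s),\ \max_i\frac{4r(\kappa_{i,s})}{q_{i,s}}\Big\}.\tag{1}$$

MMFL-ASX runs $T$ iterations for all models simultaneously. We describe one model and omit the index $s$. Put
$$\gamma=1-e^{-1/(2R)},\qquad \gamma_\tau=\frac{2}{2/\gamma+(\tau-\lceil T/2\rceil)_+},\qquad A_0=1,\qquad A_\tau=\frac{A_{\tau-1}}{1-\gamma_\tau}.$$
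A task of client $i$ at a point $y$ returns $d_i\big(\frac1K\sum_{k=1}^K\nabla f_i(y,\xi_k)-\mu y\big)$.

**Initialization:** Set $v^0=w^0$. Each client performs one task at $w^0$, and the server stores the result as the stale update $h_i$.

The following steps are repeated for $\tau=1,\dots,T$.

**Synchronization:** Let $t<\tau$ be the iteration at which $h_i$ was last computed, with $t=0$ initially. The query point of client $i$ is $y_i^\tau$, where
$$y^\tau=(1-\gamma_\tau)w^{\tau-1}+\gamma_\tau v^{\tau-1},\qquad C_i^\tau=\frac{A_t}{2}\Big(1-\frac{\tau-t}{H_i}\Big),\qquad y_i^\tau=\frac{A_\tau y^\tau-C_i^\tau w^t}{A_\tau-C_i^\tau}.\tag{2}$$
Thus $y_i^\tau$ extrapolates $y^\tau$ away from the client's anchor $w^t$.

**Local Computation:** Each processor $(i,b)$ in the sampled set $\mathcal A_\tau$ performs a task at $y_i^\tau$ and returns $G_{(i,b)}^\tau$.

**Aggregation:** The server computes
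$$\begin{aligned}
g^\tau&=\sum_ih_i+\sum_{(i,b)\in\mathcal A_\tau}\frac{G^\tau_{(i,b)}-h_i}{q_i^\tau},\\
v^\tau&=(1-\gamma_\tau)v^{\tau-1}-\frac{\gamma_\tau}{\mu}g^\tau,\qquad w^\tau=(1-\gamma_\tau)w^{\tau-1}+\gamma_\tau v^\tau.
\end{aligned}\tag{3}$$

**Refresh:** If $\tau\equiv o_i\pmod{H_i}$, client $i$ performs one task at $w^\tau$, and the result replaces $h_i$.

Each iteration takes two rounds, one for sampling and one for refreshing. Lemma 5 provides fixed offsets $o_{i,s}$ for which every refresh round respects all capacities. It also shows that initialization takes at most $1+\max_i|\mathcal S_i|/B_i+\sum_s|\mathcal N_s|/m$ rounds.

### 3.3 Convergence Analysis

**Theorem 1 (Convergence).** *Under Assumptions 1–4, for every model $s$ and every $T\ge1$, MMFL-ASX satisfies*
$$\frac{\mu_s}{2}\,\mathbb E\|w_s^T-w_s^*\|^2\le\mathbb E\,F_s(w_s^T)-F_s^*\le2\Delta_s\,e^{-T/(4R_s)}+\frac{24}{\mu_sKT}\sum_{i\in\mathcal N_s}\frac{d_{i,s}^2\sigma_{i,s}^2}{q_{i,s}}.\tag{4}$$

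**Interpretation:** Theorem 1 of [1] concerns a different update rule. It assumes $p^\tau_{s|(i,b)}\ge\theta$ and a uniform bound $\bar\sigma^2$ on the second moment of the gradients. For large $T$, its bound on the squared distance is at least of order
$$\frac{(K+1/\theta)\,\bar\sigma^2}{\mu^2T}.$$
With the same parameters we may take $q_{i,s}=B_i\theta$ and $\sigma_{i,s}\le\bar\sigma$. For $N$ equally weighted clients, our noise term for the squared distance is then at most $48\bar\sigma^2/(\mu^2\theta KNT)$. This is smaller by a factor of order at least $KN$.

With exact gradients, (4) gives accelerated linear convergence. No measure of data heterogeneity appears in it. We also drop the bounded-gradient assumption, which cannot hold on the whole space for a strongly convex function [22].

## 4 Optimal Client Sampling

Fix targets $0<\varepsilon_s\le\Delta_s/2$ and define
$$\Lambda_s=\ln\frac{\Delta_s}{\varepsilon_s},\qquad n_s(x)=1+r(x)\Lambda_s,\qquad a_{i,s}=\frac{d_{i,s}\sigma_{i,s}}{\sqrt{\mu_sK\varepsilon_s}},$$
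with $a_{i,s}=0$ for $i\notin\mathcal N_s$. Let $U$ be the $N\times S$ matrix with entries $a_{i,s}/\sqrt{B_i}$. Set
$$\boxed{\begin{aligned}\mathcal T={}&\underbrace{\max_s n_s(\kappa_s)}_{T_1}+\underbrace{\max_i\frac1{B_i}\sum_{s\in\mathcal S_i}n_s(\kappa_{i,s})}_{T_2}+\underbrace{\frac1m\sum_s\sum_{i\in\mathcal N_s}n_s(\kappa_{i,s})}_{T_3}\\&+\underbrace{\frac1m\sum_s\Big(\sum_ia_{i,s}\Big)^2}_{T_4}+\underbrace{\|U\|_{\rm op}^2}_{T_5}.\end{aligned}}\tag{5}$$

**Theorem 2 (Optimal assignment probabilities).** *Let Assumptions 1–3 hold, and put $\pi=(I-U^\top U/\mathcal T)^{-1}\mathbf 1\in\mathbb R^S$. Define*
$$q'_{i,s}=\frac{a_{i,s}\sum_ja_{j,s}}{\mathcal T},\qquad q''_{i,s}=\frac{B_i\,a_{i,s}\pi_s}{\sum_{s'}a_{i,s'}\pi_{s'}},$$
*both taken to be zero when $a_{i,s}=0$. For $i\in\mathcal N_s$, let*
$$p^\tau_{s|(i,b)}=\frac{q_{i,s}}{B_i},\qquad q_{i,s}=\frac12\Big(\frac{n_s(\kappa_{i,s})}{\mathcal T}+\min\{q'_{i,s},q''_{i,s}\}\Big).\tag{6}$$
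*These probabilities are feasible. With $T=\lceil192\,\mathcal T\rceil$, MMFL-ASX achieves $\mathbb E F_s(w_s^T)-F_s^*\le\varepsilon_s$ for every $s$. It uses at most $400\,\mathcal T$ rounds, including initialization and refreshes.*

The term $T_1$ is the number of sequential steps needed by the hardest model. Model $s$ also needs about $n_s(\kappa_{i,s})$ tasks from client $i$. The terms $T_2$ and $T_3$ are the resulting loads on the clients and on the server.

The last two terms are the cost of averaging out noise. The server term $T_4$ comes from Neyman allocation [23]. The client term $T_5$ measures how strongly the models compete for the same noisy clients. For example, let $B_i=1$, and let each model have one noisy client, with $a_{i,s}=a$. Then $T_5=Sa^2$ if these clients coincide, and $T_5=a^2$ if they are distinct.

**Remark 1 (Adaptive rules).** Averaging (6) with any feasible rule, such as the loss-based rule of [1], at most halves the floors. By Theorem 1, the mixture still needs only $O(\mathcal T)$ rounds.

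## 5 A Matching Lower Bound

A *$T$-round algorithm* chooses, in each round, how many tasks each client performs for each model. The choice may depend on a random seed and on everything observed in earlier rounds. Client $i$ never receives more than $B_i$ tasks in a round. On every instance, the expected total per round is at most $m$.

A client with $x$ tasks for model $s$ may make $Kx$ adaptive queries to $f_{i,s}$ at arbitrary points. It may use all information from earlier rounds and its own answers in the current round. Computation and message sizes are unlimited. These queries are the only access to the objectives, so free loss reports are not part of this model.

The algorithm is *successful* if its outputs satisfy $\frac{\mu_s}2\mathbb E\|\hat w_s-w_s^*\|^2\le\varepsilon_s$ for every $s$, on every instance satisfying Assumptions 1–3. This is weaker than the guarantee of Theorem 2.

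**Theorem 3 (Lower bound).** *Suppose $\varepsilon_s\le10^{-4}\Delta_s$ and $\max_i\kappa_{i,s}\le\frac23\kappa_s$ for every $s$. If successful $T$-round algorithms exist in all dimensions, then $T\ge\mathcal T/1100$.*

Under these conditions the minimax round complexity is therefore $\Theta(\mathcal T)$, both for the function gap and for the squared distance used in [1]. In the worst case, adaptive assignment and local steps save at most a constant factor over MMFL-ASX.

Some balance condition is necessary. A noiseless client that holds a model alone can solve it in one round when $K$ is large. The condition disappears when individual queries are counted.

**Corollary 4 (Finite sums).** *Let $F(w)=\frac\mu2\|w\|^2+\sum_{i=1}^N\phi_i(w)$, where $\phi_i$ is convex and $\mu\kappa_i$-smooth, and let $F(w^0)-F^*\le\Delta$. For all $N\ge1$, all $\kappa_i>0$ and $0<\varepsilon\le10^{-4}\Delta$, the number of exact component gradients that a randomized algorithm needs for expected gap $\varepsilon$, in the worst case over instances and dimensions, is*
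$$\Theta\Big(N+\sum_{i=1}^N\frac{\ln(\Delta/\varepsilon)}{\ln(1+\kappa_i^{-1/2})}\Big),$$
*with universal constants.*

## 6 Evaluation Against Earlier Rates

Our evaluation is analytical; we report no experiments. The bounds improve on earlier ones even for one model with exact gradients. The table takes $S=K=B_i=1$, $\kappa\ge1$ and $\Lambda\ge1$, and omits constants.

| Method | Budget | Rounds |
|---|---|---|
| Mini-batch Katyusha [6] | $m\le N$ | $\big(\sqrt\kappa+(N+\sqrt{N\kappa})/m\big)\Lambda$ |
| Jin et al. [7] | $m=1$ | $\chi\,(\Lambda+\ln\chi)$, where $\chi=N+\sum_i\sqrt{\kappa_i}$ |
| Hannah et al. [8] | $m=1$ | $N+\big(\kappa+N/(1+\ln_+(N/\kappa))\big)\Lambda$ |
| MMFL-ASX | any $m$ | $\sqrt\kappa\,\Lambda+\frac1m\sum_i\big(1+r(\kappa_i)\Lambda\big)$ |

**A polynomial gain with parallel clients.** Let $m=N^{1/3}$. Give $m$ clients $\kappa_i=N^2$, and give the others $\kappa_i=1$. The best of the three earlier bounds is of order $N^{4/3}\Lambda$. Ours is of order $N^{7/6}\Lambda$, which is optimal.

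**A gain in the serial model.** Let $m=1$, $\Lambda=\ln N$, $\kappa_1=(N/\ln N)^2$, and $\kappa_i=1/N$ for $i\ge2$. The best of the three earlier bounds is of order $N\ln N$. Corollary 4 gives $\Theta(N)$.

## 7 Conclusion

Formula (5) gives the round complexity of strongly convex MMFL up to a universal constant when no client dominates a model. It is attained by fixed sampling probabilities together with a fixed refresh calendar. The upper bound also holds with a dominant client, but local steps can then do better, and we have not determined the optimal rate in that case. Unknown parameters and nonconvex objectives also remain open.

## 8 Supplementary Material

When one model is fixed, we omit $s$ and write
$$\phi_i(w)=d_i\Big(f_i(w)-\frac\mu2\|w\|^2\Big),\qquad F(w)=\frac\mu2\|w\|^2+\sum_i\phi_i(w).$$
Assumption 1 says exactly that $\phi_i$ is convex and $\mu\kappa_i$-smooth. A task of MMFL-ASX returns an unbiased estimate of $\nabla\phi_i$ with variance at most $\nu_i^2=d_i^2\sigma_i^2/K$.

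The function $r$ is increasing. For $c\ge1$, concavity gives $\ln(1+y/c)\ge c^{-1}\ln(1+y)$, so $r(c^2x)\le c\,r(x)$. In particular $r(x)/x$ is nonincreasing, so $r$ is subadditive. Hence
$$n_s(c^2x)\le c\,n_s(x)\quad(c\ge1),\qquad n_s(x+y)\le n_s(x)+n_s(y).\tag{7}$$

### 8.1 Scheduling

**Lemma 5.** *There are offsets for which every refresh round has at most $B_i$ tasks at each client $i$ and at most $m$ tasks in total. Initialization can be completed under the same limits in at most $1+\max_i|\mathcal S_i|/B_i+\sum_s|\mathcal N_s|/m$ rounds.*

*Proof.* Feasibility of the probabilities gives $\sum_s1/H_{i,s}\le B_i/2$ and $\sum_{i,s}1/H_{i,s}\le m/2$. Place the pairs $(i,s)$ in nondecreasing order of period. When a pair with period $H$ is placed, all earlier periods divide $H$.

Over the $H$ residues, the earlier pairs use fewer than $HB_i/2$ tasks at client $i$ and fewer than $Hm/2$ in total. So client $i$ is full at fewer than $H/2$ residues, and the same holds for the server. Some residue is free for both, and we take it as $o_{i,s}$.

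For initialization, serve a maximal feasible set of pending pairs in each round. Whenever $(i,s)$ waits, client $i$ serves $B_i$ other pairs or the server receives $m$ other pairs. The first case occurs at most $|\mathcal S_i|/B_i$ times, and the second at most $\sum_s|\mathcal N_s|/m$ times. ∎

### 8.2 Proof of Theorem 1

**Client potentials.** Suppose client $i$ has anchor $w^t$, and let $t\le\tau\le t+H_i$. With $C_i^\tau\in[0,A_t/2]$ as in (2), define
$$M_i^\tau=A_\tau-C_i^\tau\ge\frac{A_\tau}2,\qquad z_i^\tau=\frac{A_\tau w^\tau-C_i^\tau w^t}{M_i^\tau},\qquad \Phi_i^\tau=M_i^\tau\phi_i(z_i^\tau)+C_i^\tau\phi_i(w^t).$$
The weighted mean of $z_i^\tau$ and $w^t$ is $w^\tau$. By convexity,
$$\Phi_i^\tau\ge A_\tau\phi_i(w^\tau),\quad\text{with equality if }t=\tau.\tag{8}$$
So a refresh, which moves the anchor to $w^\tau$, never increases $\Phi_i^\tau$.

For iteration $\tau$, write
$$\alpha=A_\tau-A_{\tau-1}=\gamma_\tau A_\tau,\qquad\Gamma_i=\|\nabla\phi_i(y_i^\tau)-\nabla\phi_i(w^t)\|^2.$$

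**Lemma 6.** *Before the refresh of iteration $\tau$,*
$$\Phi_i^\tau-\Phi_i^{\tau-1}\le\alpha\big[\phi_i(w^*)+\langle\nabla\phi_i(y_i^\tau),v^\tau-w^*\rangle\big]-\frac{A_t\Gamma_i}{4\mu\kappa_iH_i}+\mu\kappa_i\gamma_\tau^2A_\tau\|v^\tau-v^{\tau-1}\|^2.$$

*Proof.* Put $\beta=C_i^{\tau-1}-C_i^\tau=A_t/(2H_i)$, so that $M_i^\tau=M_i^{\tau-1}+\beta+\alpha$. By (2) and (3),
$$M_i^\tau z_i^\tau=M_i^{\tau-1}z_i^{\tau-1}+\beta w^t+\alpha v^\tau,\qquad z_i^\tau-y_i^\tau=\frac{\alpha}{M_i^\tau}(v^\tau-v^{\tau-1}).$$
Let $\ell$ be the affine function tangent to $\phi_i$ at $y_i^\tau$. Smoothness gives
$$M_i^\tau\phi_i(z_i^\tau)\le M_i^{\tau-1}\ell(z_i^{\tau-1})+\beta\ell(w^t)+\alpha\ell(v^\tau)+\frac{\mu\kappa_i\alpha^2}{2M_i^\tau}\|v^\tau-v^{\tau-1}\|^2.$$
By convexity, $\ell(z_i^{\tau-1})\le\phi_i(z_i^{\tau-1})$ and $\ell(v^\tau)\le\phi_i(w^*)+\langle\nabla\phi_i(y_i^\tau),v^\tau-w^*\rangle$. The standard inequality for smooth convex functions [16, Theorem 2.1.5] gives $\ell(w^t)\le\phi_i(w^t)-\Gamma_i/(2\mu\kappa_i)$. Add $C_i^\tau\phi_i(w^t)$ to both sides and use $2M_i^\tau\ge A_\tau$. ∎

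**The global potential.** Define
$$\Psi^\tau=\sum_i\Phi_i^\tau+A_\tau\Big(\frac\mu2\|w^\tau\|^2-F^*+\frac\mu2\|v^\tau-w^*\|^2\Big).$$
By (8), $\Psi^\tau\ge A_\tau(F(w^\tau)-F^*)$, and refreshes do not increase $\Psi^\tau$. Strong convexity gives $\Psi^0\le2\Delta$.

The point $v^\tau$ minimizes the quadratic
$$v\mapsto\alpha\Big(\langle g^\tau,v\rangle+\frac\mu2\|v\|^2\Big)+\frac{\mu A_{\tau-1}}2\|v-v^{\tau-1}\|^2,$$
whose Hessian is $\mu A_\tau I$. Comparing its values at $v^\tau$ and $w^*$ yields
$$\begin{aligned}&\alpha\Big[\langle g^\tau,v^\tau-w^*\rangle+\frac\mu2\big(\|v^\tau\|^2-\|w^*\|^2\big)\Big]+\frac{\mu A_\tau}2\|v^\tau-w^*\|^2\\&\qquad=\frac{\mu A_{\tau-1}}2\big(\|v^{\tau-1}-w^*\|^2-\|v^\tau-v^{\tau-1}\|^2\big).\end{aligned}$$
Convexity also gives $A_\tau\|w^\tau\|^2\le A_{\tau-1}\|w^{\tau-1}\|^2+\alpha\|v^\tau\|^2$.

Let $\zeta=g^\tau-\sum_i\nabla\phi_i(y_i^\tau)$, and let $t_i$ be the anchor time of client $i$. Summing Lemma 6 over $i$ and using the last two relations gives
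$$\Psi^\tau-\Psi^{\tau-1}\le-\alpha\langle\zeta,v^\tau-w^*\rangle-\sum_i\frac{A_{t_i}\Gamma_i}{4\mu\kappa_iH_i}+\mu\Big(\kappa\gamma_\tau^2A_\tau-\frac{A_{\tau-1}}2\Big)\|v^\tau-v^{\tau-1}\|^2.\tag{9}$$

**Bounding the sampling error.** Let $\mathbb E_\tau$ condition on everything before the draw in iteration $\tau$, including its probabilities. All iterates are square integrable, because the gradients are Lipschitz and $q_i^\tau\ge q_i$. By (3), $\mathbb E_\tau\zeta=0$, and $v^\tau+\gamma_\tau\zeta/\mu$ is determined before the draw. Therefore
$$\mathbb E_\tau\big[-\alpha\langle\zeta,v^\tau-w^*\rangle\big]=\frac{A_\tau\gamma_\tau^2}{\mu}\,\mathbb E_\tau\|\zeta\|^2.$$
The processors are conditionally independent, so their variances add. With $e_i=h_i-\nabla\phi_i(w^{t_i})$,
$$\mathbb E_\tau\|\zeta\|^2\le\sum_i\frac{\|\nabla\phi_i(y_i^\tau)-h_i\|^2+\nu_i^2}{q_i^\tau}\le\sum_i\frac{2\Gamma_i+2\|e_i\|^2+\nu_i^2}{q_i}.$$
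The refresh times are deterministic, so $\mathbb E\|e_i\|^2\le\nu_i^2$.

**Checking the step sizes.** Put $\lambda=1/(2R)$. By (1) and $\sqrt{1+y}\le1+y/2$,
$$e^\lambda-1\le\tfrac12\kappa^{-1/2},\qquad e^{\lambda H_i}-1\le\tfrac12\kappa_i^{-1/2}.$$
Since $\gamma_\tau\le\gamma$ and $\gamma/(1-\gamma)=e^\lambda-1$, the first inequality gives $\kappa\gamma_\tau^2/(1-\gamma_\tau)\le1/4$. So the last term of (9) is nonpositive.

Next, use $2/q_i\le H_i$, $\gamma_\tau\le\lambda$, $A_\tau\le A_{t_i}e^{\lambda H_i}$, and $xe^{x/2}\le e^x-1$ for $x\ge0$. These give
$$\frac{2A_\tau\gamma_\tau^2}{\mu q_i}\le\frac{A_{t_i}}{\mu H_i}(\lambda H_i)^2e^{\lambda H_i}\le\frac{A_{t_i}}{\mu H_i}(e^{\lambda H_i}-1)^2\le\frac{A_{t_i}}{4\mu\kappa_iH_i}.$$
So the total coefficient of each $\Gamma_i$ is nonpositive. For $E_\tau=\mathbb E\Psi^\tau/A_\tau$ we obtain
$$E_\tau\le(1-\gamma_\tau)E_{\tau-1}+\gamma_\tau^2Z,\qquad Z=\frac3\mu\sum_i\frac{\nu_i^2}{q_i}.$$

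**Solving the recursion.** Define $\eta_0=0$ and $\eta_\tau=(1-\gamma_\tau)\eta_{\tau-1}+\gamma_\tau^2$. Then $E_T\le2\Delta e^{-\lambda T/2}+Z\eta_T$.

For $\tau\le\lceil T/2\rceil$, induction gives $\eta_\tau\le\gamma$. For $\tau\ge\lceil T/2\rceil$, put $j=2/\gamma_\tau$. We claim that $\eta_\tau\le4/(j+1)$. At $\tau=\lceil T/2\rceil$ this follows from $\eta_\tau\le2/j$. Afterwards $j$ increases by one per step, and
$$\eta_\tau\le\Big(1-\frac2j\Big)\frac4j+\frac4{j^2}=\frac{4(j-1)}{j^2}\le\frac4{j+1}.$$
Hence $\eta_T\le8/T$, which proves the right inequality of (4). The left inequality is strong convexity. ∎

### 8.3 Proof of Theorem 2

The matrix $U$ is entrywise nonnegative and $\|U\|_{\rm op}^2<\mathcal T$. Hence, entrywise,
$$\pi=\sum_{k\ge0}(U^\top U/\mathcal T)^k\mathbf 1\ge\mathbf 1,\qquad U^\top U\pi=\mathcal T(\pi-\mathbf 1)\le\mathcal T\pi.$$

**Feasibility.** We have $\sum_{i,s}q'_{i,s}=mT_4/\mathcal T\le m$ and $\sum_sq''_{i,s}\le B_i$. So $\min\{q',q''\}$ satisfies both the server and the client constraints. The array $n_s(\kappa_{i,s})/\mathcal T$ does too, since $T_2,T_3\le\mathcal T$. Their average $q$ is therefore feasible.

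**Accuracy.** Summing over the clients with $a_{i,s}>0$,
$$\sum_i\frac{a_{i,s}^2}{q_{i,s}}\le2\sum_i\frac{a_{i,s}^2}{q'_{i,s}}+2\sum_i\frac{a_{i,s}^2}{q''_{i,s}}\le2\mathcal T+2\,\frac{(U^\top U\pi)_s}{\pi_s}\le4\mathcal T.$$
So the noise term in (4) is at most $96\,\varepsilon_s\mathcal T/T\le\varepsilon_s/2$.

By (1) and $q_{i,s}\ge n_s(\kappa_{i,s})/(2\mathcal T)$, we have $R_s\Lambda_s\le8\mathcal T$. The exponential term is thus at most $2\Delta_se^{-6\Lambda_s}\le\varepsilon_s/2$.

**Rounds.** By Lemma 5, initialization takes at most $T_1+T_2+T_3\le\mathcal T$ rounds. The total is at most $\mathcal T+2\lceil192\,\mathcal T\rceil\le400\,\mathcal T$. ∎

### 8.4 Hidden Chains

By translation, take $w_s^0=0$. For $I\subseteq\mathcal N_s$, let $\kappa_s(I)=\sum_{i\in I}\kappa_{i,s}$. Let $X_s(I)$ be the total number of tasks for model $s$ given to clients in $I$.

**Lemma 7.** *Suppose $\varepsilon_s\le10^{-4}\Delta_s$ for all $s$. For each model, fix a possibly empty list of pairs $(I_j^0,I_j^1)$ of nonempty subsets of $\mathcal N_s$, all these subsets being disjoint. Consider a successful $T$-round algorithm in sufficiently large dimension. Then there are a random noiseless instance and random integers $P_{s,j}\le\min\{T,\,2X_s(I_j^0)\}$ such that, for every $s$,*
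$$\sum_j\mathbb EP_{s,j}\ge\frac1{54}\sum_jn_s\big(\min\{\kappa_s(I_j^0),\kappa_s(I_j^1)\}\big).$$

*Proof.* We construct the models independently and omit $s$. Clients outside the listed sets receive $\phi_i=0$.

**Step 1: quadratic chains.** For pair $j$, set
$$k_j=\tfrac15\min\{\kappa(I_j^0),\kappa(I_j^1)\},\qquad n_j=n(k_j),\qquad W_j=\frac{\Delta}{2\mu}\cdot\frac{n_j}{\sum_{j'}n_{j'}}.$$
Let $\rho_j\in(0,1)$ solve $\rho_j=k_j(1-\rho_j)^2$. Then $\rho_j^{-1/2}=\rho_j^{1/2}+k_j^{-1/2}\le1+k_j^{-1/2}$, so
$$\rho_j\ge e^{-2/r(k_j)}.\tag{10}$$
Choose $D\ge T+2$ with $\rho_j^{2(D-T)}\le1/4$ for all $j$. Draw a uniformly random orthonormal family $(u_{j,l})$, indexed by all $j$ and $1\le l\le D$. Define unit vectors and weights by
$$e_{j,l}=\frac{u_{j,l}-u_{j,l+1}}{\sqrt2},\quad\omega_{j,l}=2k_j\quad(l<D),\qquad e_{j,D}=u_{j,D},\quad\omega_{j,D}=k_j(1-\rho_j).$$
Put $x_{j,l}=\sqrt{W_j(1-\rho_j^2)}\,\rho_j^{l-1}$ and $b_j=x_{j,1}/(1-\rho_j)$. Consider
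$$Q(w)=\frac\mu2\|w\|^2+\mu\sum_j\Big(-b_j\langle u_{j,1},w\rangle+\sum_{l=1}^D\frac{\omega_{j,l}}2\langle e_{j,l},w\rangle^2\Big).$$
Omitting $j$, the stationarity equations along a chain are
$$x_1+k(x_1-x_2)=b,\qquad x_l+k(2x_l-x_{l-1}-x_{l+1})=0\quad(2\le l\le D),$$
with the convention $x_{D+1}=\rho x_D$. Our $x_{j,l}$ satisfy them by the choice of $\rho_j$. So $Q$ has minimizer $x^*=\sum_{j,l}x_{j,l}u_{j,l}$, and
$$Q(0)-Q(x^*)=\frac\mu2\sum_jb_jx_{j,1}=\frac\mu2\sum_jW_j(1+\rho_j)\le\frac\Delta2.$$

**Step 2: flattening the links.** We use a scale-invariant flat region, so that queries of any norm are covered. For a unit vector $e$ and $0<\delta\le1/(6D)$, let
$$\psi(w)=|\langle e,w\rangle|-\delta\|w\|,\qquad\chi_e(w)=\tfrac12\psi(w)_+^2.$$
The function $\chi_e$ is $C^1$. It vanishes together with its gradient where $\psi\le0$, and
$$0\le\tfrac12\langle e,w\rangle^2-\chi_e(w)\le\delta\|w\|^2.$$
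Where $\psi>0$, writing $\bar w=w/\|w\|$, its Hessian is
$$(\pm e-\delta\bar w)(\pm e-\delta\bar w)^\top-\delta\frac{\psi(w)}{\|w\|}(I-\bar w\bar w^\top).$$
Since $\psi(w)\le\|w\|$, off the quadric $\{\psi=0\}$ we have
$$-\delta I\preceq\nabla^2\chi_e\preceq2ee^\top+2\delta^2I.$$
A line either meets this quadric in at most two points or lies in it, and in the latter case $\chi_e$ vanishes on the line. So the corresponding convexity bounds hold along every line.

Define *link $0$* of chain $j$ as $-b_j\langle u_{j,1},w\rangle$. For $1\le l\le D$, define *link $l$* as $\omega_{j,l}\big(\chi_{e_{j,l}}(w)+\frac\delta2\|w\|^2\big)$. The set $I_j^0$ owns the even links, and $I_j^1$ owns the odd links. For a client $i$ in one of these sets $I$, let
$$\phi_i=\frac{\mu\kappa_i}{\kappa(I)}\times(\text{sum of the links owned by }I).$$
This function is convex. The vectors $e_{j,l}$ of one parity are orthonormal, so its smoothness constant is at most
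$$\frac{\mu\kappa_i}{\kappa(I)}\cdot2k_j(2+3D\delta)\le\frac{5k_j}{\kappa(I)}\,\mu\kappa_i\le\mu\kappa_i.$$
Thus Assumption 1 holds.

The resulting objective satisfies $|F(w)-Q(w)|\le C\delta\|w\|^2$, where $C$ does not depend on $\delta$, the dimension or the random family. Both $F$ and $Q$ are $\mu$-strongly convex, and their gradients at zero have norm $\mu(\sum_jb_j^2)^{1/2}$. So both minimizers have norm at most $(\sum_jb_j^2)^{1/2}$. It follows that $|F^*-Q(x^*)|$ and $\|w^*-x^*\|^2$ are $O(\delta)$, uniformly in the dimension and the family.

Fix $\delta$ so small that $F(0)-F^*\le\Delta$ and $\|w^*-x^*\|^2\le\varepsilon/\mu$. The instance is then admissible, and success implies
$$\mathbb E\|\hat w-x^*\|^2\le6\varepsilon/\mu.\tag{11}$$

**Step 3: progress along the chains.** Give each chain a counter $P_j$, initially zero. At the end of a round, increase $P_j$ by one if some owner of link $P_j$ received a task for this model in that round. Call $u_{j,l}$ *revealed* when $l\le P_j$. Every increase from an even value requires a task in $I_j^0$. So the final counters satisfy $P_j\le\min\{T,2X(I_j^0)\}$.

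Consider a *truncated run*. In each round, its oracle omits the terms $\chi_{e_{j,l}}$ with $l>P_j$, in all models. The history at the start of a round is then a function of the seed and the revealed vectors. That history also determines which vectors are revealed next. By induction, given the seed and the revealed vectors, each model's unrevealed vectors form a uniform orthonormal family in the orthogonal complement of its revealed vectors. These families are independent across models.

Within a round, a client's queries depend in addition only on the vectors $u_{j,P_j+1}$ of chains in which it owns link $P_j$. Condition on these vectors too. There are two cases for each chain containing the client.

- If it owns link $P_j$, its omitted terms have $l\ge P_j+2$.
- Otherwise, its omitted terms have $l\ge P_j+1$, and we have not conditioned on $u_{j,P_j+1}$.

In both cases, each omitted $e_{j,l}$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d'$. Here $d'$ is the ambient dimension minus the size of the family. For each query $w$ of that client, Chebyshev's inequality gives
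$$\Pr\big(|\langle e_{j,l},w\rangle|>\delta\|w\|\big)\le\frac1{\delta^2d'}.$$
There are at most $TK\sum_iB_i$ queries. By a union bound, with probability tending to one as the dimension grows, every omitted term has zero gradient at every query. The true and truncated runs then coincide.

At the end of the truncated run, let $z$ be the component of $x^*$ along the unrevealed vectors, and let $y=\hat w-(x^*-z)$. Given the seed and the revealed vectors, $y$ is fixed and the direction of $z$ is uniform in a subspace of dimension at least $d'$. So $|\langle y,z\rangle|\le\delta\|y\|\|z\|$ with probability tending to one. In that case $\|\hat w-x^*\|^2=\|y-z\|^2\ge(1-\delta^2)\|z\|^2$. Moreover,
$$\|z\|^2=\sum_jW_j\big(\rho_j^{2P_j}-\rho_j^{2D}\big)\ge\frac34\sum_jW_j\rho_j^{2P_j}.$$
Hence, in sufficiently large dimension, there is an event $\mathcal E$ of probability at least $3/4$ on which the true run satisfies
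$$\|\hat w-x^*\|^2\ge\frac12\sum_jW_j\rho_j^{2P_j}.\tag{12}$$

**Step 4: counting.** Suppose $P_j<n_j/9$. Either $P_j=0$, or $r(k_j)\Lambda>8$ and hence $P_j<r(k_j)\Lambda/8$. In both cases (10) gives $\rho_j^{2P_j}\ge e^{-\Lambda/2}$. Combining this with (11) and (12),
$$\sum_j\frac{n_j}{\sum_{j'}n_{j'}}\Pr\big(\mathcal E,\ P_j<n_j/9\big)\le24e^{-\Lambda/2}\le\frac14.$$
Since $\Pr(\mathcal E^c)\le1/4$, we get $\sum_jn_j\Pr(P_j\ge n_j/9)\ge\frac12\sum_jn_j$. Therefore $\sum_j\mathbb EP_j\ge\frac1{18}\sum_jn_j$. Finally, (7) gives $n_j\ge n(5k_j)/3$. ∎

### 8.5 Proof of Theorem 3

We bound the five terms of (5) separately.

**Bounding $T_1$.** Split $\mathcal N_s$ into two sets, each with $\kappa_s(I)\ge\kappa_s/3$. If some client has $\kappa_{i,s}\ge\kappa_s/3$, take it alone as one set. Otherwise add clients until their sum first reaches $\kappa_s/3$. Lemma 7 and (7) give $T\ge n_s(\kappa_s/3)/54\ge n_s(\kappa_s)/108$. So $T_1\le108\,T$.

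**Bounding $T_2$.** Fix $i$. For every $s\in\mathcal S_i$, use the pair $(\{i\},\mathcal N_s\setminus\{i\})$. By the balance condition, both sets have $\kappa_s(I)\ge\kappa_{i,s}/2$. Hence
$$2B_iT\ge2\sum_s\mathbb EX_s(\{i\})\ge\frac1{108}\sum_{s\in\mathcal S_i}n_s(\kappa_{i,s}).$$
So $T_2\le216\,T$.

**Bounding $T_3$.** For each model, number its clients so that $\kappa_{1,s}\ge\kappa_{2,s}\ge\cdots$. Use the pairs $(\{2j-1\},\{2j\})$. Lemma 7 gives
$$2mT\ge\frac1{54}\sum_s\sum_jn_s(\kappa_{2j,s})\ge\frac1{108}\sum_s\sum_{i\ge2}n_s(\kappa_{i,s}).\tag{13}$$
The balance condition gives $\kappa_{1,s}\le2\sum_{i\ge2}\kappa_{i,s}$. By (7), $n_s(\kappa_{1,s})\le2\sum_{i\ge2}n_s(\kappa_{i,s})$. So $T_3\le648\,T$.

**Bounding $T_4$ and $T_5$.** We use Le Cam's two-point method. Fix a unit vector $u$ for each model. In the null instance, $f_{i,s}(w)=\frac{\mu_s}2\|w\|^2$, and the oracle adds $\sigma_{i,s}\xi u$ with $\xi$ standard normal. Let $\bar X_{i,s}$ be the expected number of tasks of the pair $(i,s)$ on this instance. Then
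$$\sum_s\bar X_{i,s}\le B_iT,\qquad\sum_{i,s}\bar X_{i,s}\le mT.$$

Fix $s$ and put $\vartheta=\sqrt{32\varepsilon_s/\mu_s}$. Choose shifts $\vartheta_i$ with $\sum_id_{i,s}\vartheta_i=\vartheta$, supported on clients with $\sigma_{i,s}>0$. If there are no such clients, (15) below is trivial. Form an alternative instance by replacing $f_{i,s}$ with $\frac{\mu_s}2\|w-\vartheta_iu\|^2$, for this $s$ only. Its minimizer is $\vartheta u$, and its initial gap is $16\varepsilon_s\le\Delta_s$.

By success and Markov's inequality, the event $\|\hat w_s\|<\vartheta/2$ has probability at least $3/4$ under the null and at most $1/4$ under the alternative. Pinsker's inequality and the chain rule for relative entropy give
$$\frac12\le\mathrm{KL}(\text{null}\,\|\,\text{alternative})\le\sum_{i:\,\sigma_{i,s}>0}K\bar X_{i,s}\frac{\mu_s^2\vartheta_i^2}{2\sigma_{i,s}^2}.\tag{14}$$
Placing the whole shift on one client shows that $\bar X_{i,s}>0$ whenever $\sigma_{i,s}>0$. From now on, quotients by $\bar X_{i,s}$ are summed only over such pairs.

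Let $V=\sum_id_{i,s}^2\sigma_{i,s}^2/\bar X_{i,s}$, and choose $\vartheta_i=\vartheta d_{i,s}\sigma_{i,s}^2/(\bar X_{i,s}V)$. The right side of (14) becomes $16K\mu_s\varepsilon_s/V$. Hence
$$\sum_i\frac{a_{i,s}^2}{\bar X_{i,s}}\le32\qquad\text{for every }s.\tag{15}$$
Cauchy–Schwarz gives $(\sum_ia_{i,s})^2\le32\sum_i\bar X_{i,s}$. Summing over $s$ yields $T_4\le32\,T$.

For every unit vector $x\in\mathbb R^S$, Cauchy–Schwarz and (15) also give
$$\|Ux\|^2=\sum_i\frac1{B_i}\Big(\sum_sa_{i,s}x_s\Big)^2\le\sum_i\frac{\sum_s\bar X_{i,s}}{B_i}\sum_s\frac{a_{i,s}^2x_s^2}{\bar X_{i,s}}\le32\,T.$$
So $T_5\le32\,T$. Adding the five bounds gives $\mathcal T\le1036\,T$. ∎

### 8.6 Proof of Corollary 4

View the sum as one noiseless model with $d_i=1/N$, $f_i=N\phi_i+\frac\mu2\|\cdot\|^2$ and $K=B_i=1$. The claimed complexity is $\Theta(\sum_in(\kappa_i))$.

**Upper bound.** Apply Theorem 2 with $m=N$. Then $q_i=n(\kappa_i)/(2\mathcal T)$ and $T\le193\,\mathcal T$. The expected number of queries is at most
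$$N+\sum_i\Big(q_iT+\frac T{H_i}+1\Big)\le150\sum_in(\kappa_i).$$
The assignments do not depend on the objective, so they can be drawn in advance. Condition them on using at most twice the expected number of queries. This event has probability at least $1/2$, so the expected gap at most doubles. Running with target $\varepsilon/2$ gives the claim with a deterministic query budget.

**Lower bound.** Order the components so that $\kappa_1\ge\kappa_2\ge\cdots$. An algorithm with $T$ queries is a $T$-round algorithm with $m=1$. Inequality (13) did not use the balance condition, so $T\ge\frac1{216}\sum_{i\ge2}n(\kappa_i)$.

For the first component, set all the others to zero. Let $\phi_1$ be a sum of two convex $(\mu\kappa_1/2)$-smooth functions, held by two clients with $m=2$. One round of this system simulates one query to $\phi_1$. Lemma 7 and (7) give $T\ge n(\kappa_1/2)/54\ge n(\kappa_1)/108$.

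Together, these two bounds give $T\ge\frac1{324}\sum_in(\kappa_i)$. ∎
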